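# On the exact role of separation in multi-robot motion planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical robots translating amid arbitrary polygonal obstacles in the plane. The start and target positions are pairwise at distance at least $\rho$, in the norm in which two robots touch at distance 1, and they may touch the obstacles. For *unlabeled* unit squares we determine the complexity for every fixed $\rho$: the problem is polynomial if $\rho\ge 2$ and PSPACE-complete if $\rho<2$. For unlabeled robots of any fixed convex semi-algebraic shape, including discs, it is polynomial if $\rho\ge 6$. Earlier algorithms based on separation also needed a simple polygon or free room around the positions. Finally, for *labeled* unit squares the problem is PSPACE-complete for every fixed $\rho$, however large.

## I. Introduction

A fleet of identical robots can often be treated as *unlabeled*: every target has to be filled, but any robot may fill it. The parking places of such a fleet are also usually some distance apart. The known efficient and complete planners use both features, together with a third assumption that restricts the obstacles. We ask which of the three assumptions are needed, and how much distance is enough.

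### A. Related work

Hopcroft et al. [11] proved labeled planning PSPACE-hard for rectangles of various sizes. Hearn and Demaine [10] introduced *nondeterministic constraint logic* (NCL) and reduced the number of shapes to two. Solovey and Halperin [15] proved hardness for unit squares amid polygonal obstacles, both labeled and unlabeled. Hardness has since been shown for discs of two sizes [7], for unit discs in a polygon with holes, and for unit squares in a simple polygon [1]. All these reductions start from tightly packed robots.

On the positive side, Adler et al. [4] gave a polynomial algorithm for unlabeled discs in a *simple polygon*, when all positions are four radii apart. Banyassady et al. [6] lowered the distance between a start and a target to three radii. For workspaces with holes, Solovey et al. [16] additionally keep every position $\sqrt5$ radii away from the obstacles. Farhana et al. [9] recently reduced this to about $1.354$ radii, and showed that their type of plan may fail to exist below that value. Agarwal et al. [5] assume instead an obstacle-free disc of twice the radius around each parked robot. We know of no polynomial algorithm, at any constant separation, that handles holes without assuming such room.

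Solovey and Halperin [15] asked whether the algorithm of [4] owes its efficiency to separation or to the absence of labels. Their theorem shows that the absence of labels is not enough, and they suggested that some assumption such as separation is essential. Abrahamsen and Halperin [2, Problem 3] asked, for discs in a simple polygon, whether any fixed positive gap between the robots already suffices.

### B. Contribution

We measure distance in the norm in which two robots touch at distance 1. For unit squares this is the maximum norm, and for discs the unit is the diameter. Let the start and target positions be pairwise at distance at least $\rho$.

First, we show that *no assumption on the obstacles is needed*. For any fixed convex semi-algebraic robot and $\rho\ge6$, an unlabeled instance is solvable exactly when each component of the free space has equally many starts and targets. A motion can then be found in polynomial time. The problem is also polynomial if we only require distance 18 among the starts and among the targets (Theorem 6). The proof rests on a property of the plane: a parked robot that can move far enough can either let another robot pass or take over its trip. We make no claim about path length.

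Second, for unit squares, the setting of [15], we find the exact threshold. The same criterion and a polynomial algorithm apply for $\rho\ge2$ (Theorem 9), whereas the problem is PSPACE-complete for every fixed $\rho<2$ (Theorem 18).

Third, the labeled problem for unit squares is PSPACE-complete for every fixed $\rho$ (Theorem 19). This completes the answer to the question of [15] for squares: neither separation nor the absence of labels suffices alone, and together they do. Table I summarizes the results.

| Contributor | Problem | Robots | Workspace | Assumption | Complexity |
|---|---|---|---|---|---|
| [4], [6] | unlabeled | discs | simple polygon | $\rho\ge2$ | polynomial |
| [16], [9] | unlabeled | discs | polygonal obstacles | separation, also from obstacles | polynomial |
| [15] | both | unit squares | polygonal obstacles | none | PSPACE-hard |
| **this paper** | unlabeled | convex | polygonal obstacles | $\rho\ge6$ | polynomial |
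| **this paper** | unlabeled | unit squares | polygonal obstacles | $\rho\ge2$ | polynomial |
| **this paper** | unlabeled | unit squares | polygonal obstacles | any $\rho<2$ | PSPACE-complete |
| **this paper** | labeled | unit squares | polygonal obstacles | any $\rho$ | PSPACE-complete |

*Table I. Separation and the complexity of multi-robot motion planning.*

Section II fixes the model, and Section III gives the algorithms. Section IV recalls NCL, and Section V contains the hardness proofs.

## II. Preliminaries

The robot is a fixed nonempty, open, bounded, convex set $A\subset\mathbb R^2$, defined by rational polynomial inequalities. It moves by translation. The obstacles form a closed polygonal set $\mathcal O$ whose complement, the *workspace*, is bounded. Input coordinates are rational. The *free space* is the compact set
$$\mathcal F=\{x:(x+A)\cap\mathcal O=\emptyset\}.$$
Let $\|\cdot\|$ be the norm whose open unit ball is $A-A$. Robots at $x$ and $x'$ overlap exactly when $\|x-x'\|<1$. We write $B_r(y)$ and $\bar B_r(y)$ for open and closed balls. A *unit square* is the robot $A=(-\frac12,\frac12)^2$.

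**Definition 1.** A *free multi-configuration* is a set of $m$ points of $\mathcal F$ at pairwise distance at least 1. Two such sets are *equivalent*, $S\equiv T$, if a continuous motion through free multi-configurations takes $S$ to $T$.

The *unlabeled* problem asks whether $S\equiv T$. The *labeled* problem also prescribes the target of each robot.

**Definition 2.** An instance is *$\rho$-separated* if its $2m$ starts and targets are distinct and pairwise at distance at least $\rho$. It is *balanced* if every component of $\mathcal F$ contains equally many starts and targets.

Every solvable instance is balanced. We use three standard facts.

**(F1)** A semi-algebraic set has finitely many components, and any two points of a component are joined by a semi-algebraic path. In fixed dimension, the components and such paths can be computed in polynomial time [14]. We take all paths and motions to be semi-algebraic, so they enter and leave any semi-algebraic set finitely often. In unbounded dimension, connectivity can be decided in polynomial space [8]. Hence both our problems are in PSPACE, where in the unlabeled case one tries every assignment of targets.

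**(F2)** (Planar duality.) Let $C$ be a closed semi-algebraic subset of a rectangle $R$ that contains two disjoint closed arcs of $\partial R$, possibly single points. Either $C$ contains a path between these arcs, or $R\setminus C$ contains a path between the two remaining arcs of $\partial R$.

**(F3)** On a connected graph, unlabeled pebbles can be taken from any vertex set to any other of the same size by moves along edges to vacant vertices. The moves can be found in polynomial time [12], [4].

## III. From separated robots to pebble motion

Following Adler et al. [4], we move robots between the points of $P=S\cup T$ as pebbles on a graph. The difficulty is that a parked robot may reach through a gap between obstacles and block a passage that it cannot enter. In a simple polygon these interferences form a forest and can be resolved in order [4]. That argument fails with holes. We let parked robots step aside, as in [5], [9], but now we have to prove that they have room to do so.

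### A. Convex robots

The key lemma says that two copies of the robot cannot overlap throughout a long trip unless their routes are directly connected.

**Lemma 3.** *Let $p,q:[0,1]\to\mathcal F$ be paths with $\|p(t)-q(t)\|<1$ for all $t$ and $\|q(1)-q(0)\|\ge2$. Then a segment contained in $\mathcal F$ joins a point of $p$ to a point of $q$.*

*Proof.* Choose an affine function $f$ with $|f(x)-f(x')|\le\|x-x'\|$ for all $x,x'$, such that $f(q(0))\le-1$ and $f(q(1))\ge1$. Let $L$ be the line $f=0$. Then $f<0$ on $B_1(q(0))$ and $f>0$ on $B_1(q(1))$. Let $\Gamma$ be the closed curve made of $p$, the segment $p(1)q(1)$, the reverse of $q$, and the segment $q(0)p(0)$. The two segments miss $L$.

We claim that $\Gamma$ has winding number zero about every $z\in L\setminus\mathcal F$. Pick $a\in A$ with $u=z+a\in\mathcal O$. Let $c(t)$ be the centroid of $(p(t)+A)\cap(q(t)+A)$. This set is open, convex and nonempty, so $c(t)$ lies in it and varies continuously. The two-link path
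$$p(t)+a,\quad c(t),\quad q(t)+a$$
lies in the union of the two robots, so it avoids $u$ for every $t$. For $t=0$ its vertices lie in the convex set $B_1(q(0))+a$, which misses $u$, so it can be straightened without meeting $u$. The same holds for $t=1$. Thus $\Gamma+a$ is contractible in $\mathbb R^2\setminus\{u\}$, which proves the claim.

The set $\mathcal F\cap L$ is a finite union of disjoint closed segments, possibly points. Suppose that none of them meets both $p$ and $q$. Enlarge each one slightly within $L$, so that its endpoints are not free. By the claim, the signed number of crossings of $\Gamma$ with an enlarged segment is zero. Hence $p$ and $q$ have the same signed number of crossings with it. One of them misses it, so this number is zero. Summing over the segments, $p$ has signed crossing number zero with $L$. This contradicts $f(p(0))<0<f(p(1))$. ∎

For the next two lemmas, assume that distinct points of $P$ are at distance at least 6. A start may coincide with a target.

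The *zone* of $y\in P$ is $B_3(y)$. The zones are pairwise disjoint. Call $y$ *caged* if its component of $\mathcal F$ lies in $B_2(y)$, and *mobile* otherwise. Let $x,x'$ be free points on the boundary of the zone of $y$.

- The point $x$ is an *entrance* of $y$ if a path in $\mathcal F\cap\bar B_3(y)$ joins $x$ to $y$.
- The pair $x,x'$ is a *bypass* of $y$ if a path joins $(x,y)$ to $(x',y)$ in the two-robot space
$$\{(\xi,\zeta)\in\mathcal F^2:\ \xi\in\bar B_3(y),\ \zeta\in\bar B_2(y),\ \|\xi-\zeta\|\ge1\}.$$

**Lemma 4.** *Let $y$ be mobile, and let $x,x'\in\partial B_3(y)$ be joined by a path $\gamma$ in $\mathcal F\cap\bar B_3(y)$. Then $x,x'$ is a bypass of $y$, or both points are entrances of $y$.*

*Proof.* Let $\delta$ be a path in $\mathcal F\cap\bar B_2(y)$ from $y$ to $\partial B_2(y)$. Consider the coordination diagram [13]
$$C=\{(s,t)\in[0,1]^2:\|\gamma(s)-\delta(t)\|\ge1\}.$$
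It contains the sides $s=0$ and $s=1$. If it connects them, then it connects $(0,0)$ to $(1,0)$, which gives a bypass.

Otherwise, by (F2), its complement contains a path from $t=0$ to $t=1$. This path yields two motions, along $\gamma$ and along $\delta$, that satisfy Lemma 3. So a free segment joins $\gamma$ to $\delta$. It lies in $\bar B_3(y)$ by convexity, and therefore $x$ and $x'$ are entrances. ∎

Let $E$ be $\mathcal F$ with all zones removed. Define a graph $G$ whose vertices are the mobile points and the components of $E$. Join each mobile point to the components that contain its entrances. For every bypass $x,x'$ of any point of $P$, join the components that contain $x$ and $x'$.

**Lemma 5.** *$S\equiv T$ if and only if every caged point lies in $S\cap T$ and every component of $G$ contains equally many starts and targets.*

*Proof.* Suppose $S\equiv T$. A caged point $y$ is the only point of $P$ in its component of $\mathcal F$. So $y\in S\cap T$, and its robot stays in $B_2(y)$.

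Every other robot goes from a mobile start to a mobile target. We show that these two points are connected in $G$. If they differ, the robot first leaves the zone of its start at an entrance, and last enters the zone of its target at an entrance. In between, it alternates between paths in $E$ and excursions into zones. The two ends of an excursion into a mobile zone are connected in $G$ by Lemma 4. The ends of an excursion into the zone of a caged point $y$ form a bypass. Indeed, at either end the caged robot can be moved to $y$ within $B_2(y)$ without a collision. This proves necessity.

Conversely, call two mobile points *neighbors* if they are joined by a path of $G$ whose inner vertices are components of $E$. Suppose that all robots stand on $P$, that $p$ is occupied, and that its neighbor $p'$ is vacant. The robot at $p$ goes to an entrance of $p$, follows paths in $E$ and bypasses, and reaches $p'$ through an entrance. At a bypass of an occupied point $y$, the robot at $y$ performs its part of the bypass and ends at $y$ again. At a bypass of a vacant point, the traveler performs only its own part. No other robot is hit, because distinct points of $P$ are at least 6 apart. Now apply (F3) to the neighbor graph within each component of $G$. ∎

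**Theorem 6.** *Fix a convex semi-algebraic robot translating amid polygonal obstacles in the plane. The unlabeled problem can be decided in polynomial time, and a motion found when one exists, under either of the following assumptions:*

1. *distinct points of $S\cup T$ are at distance at least 6;*
2. *any two starts, and any two targets, are at distance at least 18.*

*Moreover, a 6-separated instance is solvable if and only if it is balanced.*

*Proof.* In case 1 we build $G$ and apply Lemma 5. It suffices to test one point from each component of $\mathcal F\cap\partial B_3(y)$, since points of the same component behave alike as entrances and in bypasses. Every test is a connectivity query in dimension at most four, so (F1) applies.

If the instance is 6-separated and balanced, no point is caged. The first part of the proof of Lemma 5 then turns any path in $\mathcal F$ between points of $P$ into a walk in $G$. Conversely, every walk in $G$ gives a path in $\mathcal F$. So $G$ and $\mathcal F$ partition $P$ in the same way, and the instance is solvable.

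We reduce case 2 to case 1. The pairs $(s,t)\in S\times T$ with $\|s-t\|<6$ form a matching. Consider such a pair.

- If the component of $s$ in $\mathcal F$ leaves $B_6(t)$, move the robot within $\bar B_6(t)$ to $\partial B_6(t)$.
- Otherwise the component contains no target except possibly $t$. Move the robot to $t$ if possible, and reject if not.

Each ball $\bar B_6(t)$ used here is at distance at least 6 from the other such balls, from the unmatched starts, and from the other targets. So the moves are collision-free and reversible, and the new instance satisfies assumption 1. ∎

### B. Unit squares

We now consider a balanced, 2-separated instance of unit squares. Subscripts 1 and 2 denote coordinates. Let $\square(u)$ be the open unit square centered at $u$. Then $\mathcal F$ is the complement of the union of the squares $\square(u)$, $u\in\mathcal O$.

For $y\in P$, let $H(y)$ be the component of $\mathcal F\cap B_1(y)$ that contains $y$. These sets are pairwise disjoint. An axis-parallel segment of length less than 1 with free endpoints is free. Hence every other component of $\mathcal F\cap B_1(y)$ lies in an open quadrant around $y$. We describe the lower left quadrant, and use mirror images for the other three.

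A *door* for this quadrant is a pair $u,v\in\mathcal O$ with
$$u_1+\tfrac12\le y_1<v_1+\tfrac12<u_1+\tfrac32,\qquad v_2+\tfrac12\le y_2<u_2+\tfrac12<v_2+\tfrac32. \tag{1}$$
Its *near pocket* and *far pocket* are
$$Q^+=[u_1+\tfrac12,v_1+\tfrac12]\times[v_2+\tfrac12,u_2+\tfrac12],\qquad Q^-=Q^+-(1,1).$$
Their sides are shorter than 1, and $y\in Q^+\subset B_1(y)$. The *exit* of $Q^+$ is the union of its top and right sides, and the exit of $Q^-$ is the union of its bottom and left sides. The point $y$ is not on the exit.

**Lemma 7.** *If $K=y+(-1,0]^2$ contains a free point outside $H(y)$, then a door exists. Every door has the following properties.*

*(a) $\mathcal F\cap K\subset Q^+\cup Q^-$.*

*(b) A path in $\mathcal F$ can enter or leave a pocket only at its exit.*

*(c) If $z\in Q^+$ and $x\in Q^-$, then $z-x\in(0,2)^2$. If either point is on the exit of its pocket, then $\|z-x\|\ge1$.*

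*Proof.* Let $R$ be the rectangle spanned by $y$ and the given free point. Its sides are shorter than 1 and these two corners are free. So every obstacle square that meets $R$ contains exactly one corner, the upper left or the lower right. Squares of the first kind miss the bottom and right sides of $R$. Squares of the second kind miss the left and top sides.

By (F2), a path in $R\setminus\mathcal F$ joins the left or top side to the bottom or right side. Hence a square $\square(u)$ of the first kind meets a square $\square(v)$ of the second kind. Since neither contains $y$, we obtain (1).

A point $z\in K$ avoids $\square(u)$ only if $z_1\ge u_1+\frac12$ or $z_2\le u_2-\frac12$. It avoids $\square(v)$ only if $z_2\ge v_2+\frac12$ or $z_1\le v_1-\frac12$. By (1), only two of the four combinations are possible, and they place $z$ in $Q^+$ or in $Q^-$. This proves (a).

Every point of a pocket that is not on the exit has a neighborhood covered by the pocket, $\square(u)$ and $\square(v)$. This proves (b). Part (c) follows from $Q^+=Q^-+(1,1)$ and the bound on the side lengths. ∎

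Fix one door for each quadrant of each $y\in P$ that has a door. By (c), the far pockets of $y$ lie in different open quadrants and within $B_2(y)$.

The instance is balanced and $S\cap T=\emptyset$, so $y$ is connected in $\mathcal F$ to another point of $P$. By (b), each near pocket of $y$ therefore contains a free *escape path* that starts at $y$ and ends when it first meets the exit.

**Lemma 8.** *Suppose that all robots stand on $P$, that $p$ is occupied, and that $p'\in P$ is vacant. Let $\gamma$ be a path in $\mathcal F$ from $p$ to $p'$ that avoids $H(y)$ for all other $y\in P$. Then the robot at $p$ can move to $p'$ so that every other robot ends where it began.*

*Proof.* Let $y\ne p$ be occupied. A maximal piece of $\gamma$ in $B_1(y)$ lies in one open quadrant, which has a door. By Lemma 7(a), the piece lies in one of the two disjoint pockets. It has limit points on $\partial B_1(y)$, whereas $Q^+$ is a compact subset of $B_1(y)$. So it lies in $Q^-$.

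The traveler follows $\gamma$, which starts and ends outside the far pockets of $y$. Whenever it reaches a far pocket of an occupied point $y$, it pauses while the robot of $y$ runs along the corresponding escape path. When it is about to leave that pocket, it pauses while that robot returns. By Lemma 7(b) and (c), the traveler never collides. A displaced robot stays within distance less than 1 of its own point, so it does not hit a robot standing on another point of $P$.

It remains to consider two displaced robots. Let them be at $z,z'$, with home points $y,y'$, and let the traveler be at $x$, which lies in both far pockets. By (c), $z$ and $y$ lie in the same open quadrant of $B_2(x)$, and so do $z'$ and $y'$. The two quadrants differ, since $\|y-y'\|\ge2$. If they are opposite, then $\|z-z'\|\ge\|z-x\|\ge1$.

Otherwise we may assume that $z$ is in the upper right quadrant and $z'$ in the lower right one. Let $v$ and $v'$ be the right-hand points of their doors. Reflecting in a horizontal line if necessary, assume $v_1\le v'_1$. The mirrored form of (1) and of the pockets gives
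$$x_1>v'_1-\tfrac32,\qquad x_2>v'_2-\tfrac12,\qquad z'_2\le v'_2-\tfrac12 .$$
If $z_2\ge x_2+1$, then $z_2-z'_2>1$ and we are done. If not, then $z_1\ge x_1+1$, and hence
$$z_1>v'_1-\tfrac12,\qquad z_2>v'_2-\tfrac12 .$$
The point $z$ is a limit of points $\hat z$ of the escape path that are not on the exit. Close to $z$, these points satisfy the same two strict inequalities, and also $\hat z_1<v_1+\frac12\le v'_1+\frac12$. They avoid $\square(v')$, so $\hat z_2\ge v'_2+\frac12$. In the limit, $z_2\ge v'_2+\frac12\ge z'_2+1$. ∎

**Theorem 9.** *A 2-separated instance of unlabeled unit squares amid polygonal obstacles is solvable if and only if it is balanced. This can be tested, and a motion found, in polynomial time.*

*Proof.* Let the instance be balanced. Join $p,p'\in P$ by an edge if some path in $\mathcal F$ between them avoids all other sets $H(y)$.

Any path in $\mathcal F$ between two points of $P$ visits a finite sequence of the sets $H(y)$. These sets are disjoint and path-connected, so two consecutive distinct ones give an edge. Thus the points of $P$ in each component of $\mathcal F$ form a connected graph. Lemma 8 and (F3) give the motion. The edges, doors and escape paths can all be computed by (F1). ∎

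## IV. Nondeterministic constraint logic

An AND/OR constraint graph is a simple cubic graph with edge weights 1 and 2. The weights at an OR vertex are $2,2,2$, and those at an AND vertex are $2,1,1$. An orientation is *valid* if every vertex has incoming weight at least 2. We write $o\equiv o'$ if reversals of single edges lead from $o$ to $o'$ through valid orientations.

**Theorem 10** (Hearn and Demaine [10]; see also [15])**.** *Given valid orientations $o_S,o_T$ of an AND/OR constraint graph, it is PSPACE-complete to decide whether $o_S\equiv o_T$.*

We encode this problem by a formula $\Phi$. As in [1], there is a variable $z_{e,v}$ for each edge $e$ and endpoint $v$, meaning that $e$ points into $v$. We add two variables $\sigma$ and $\tau$. The clauses are:

- $z\vee z'\vee z''$ for the three variables at an OR vertex;
- $z\vee z'$ and $z\vee z''$ at an AND vertex, where $z$ belongs to the edge of weight 2;
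- $\neg z_{e,u}\vee\neg z_{e,v}$ for each edge $e=uv$;
- $\neg\sigma\vee\neg z$ for each $z$ that is false in $o_S$, and $\neg\tau\vee\neg z$ for each $z$ that is false in $o_T$.

Every clause is purely positive or purely negative. Repeat literals so that each clause has exactly three. Number the clauses $C_2,\dots,C_q$, with the positive ones first.

**Lemma 11.** *(a) A satisfying assignment of $\Phi$ orients some of the edges. All completions of this partial orientation are valid and mutually equivalent. If $\sigma$ is true then $o_S$ is a completion, and if $\tau$ is true then $o_T$ is one.*

*(b) If $o_S\equiv o_T$, then flips of single variables lead, through satisfying assignments, from one with $\sigma$ true to one with $\tau$ true.*

*Proof.* (a) The positive clauses give each vertex enough incoming weight from the oriented edges. The other edges can therefore be reversed freely. The last assertion restates the clauses that contain $\sigma$ and $\tau$.

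(b) Start from $o_S$ with $\sigma$ true and $\tau$ false, and make $\sigma$ false. To reverse an edge, first make its true variable false and then make its other variable true. On reaching $o_T$, make $\tau$ true. ∎

## V. From NCL to separated multi-robot motion planning

Separated robots cannot start inside tight gadgets. We therefore build a *store* that is initially empty and can be filled completely if and only if $o_S\equiv o_T$. We then place separated robots outside it, in such a way that they must fill it in order to reach their targets. Rows and columns of squares that cross without interfering, and the use of small reference squares to locate the robots, come from Abrahamsen and Stade [3] and from [1]. In this section $x$ and $y$ denote coordinates.

### A. The store gadget

Add two special clauses $C_0=(\bot,\bot,\tau)$ and $C_1=(*,\sigma,\sigma)$, where $\bot$ and $*$ are placeholders. Number the variables $1,\dots,\ell$ and let $h=4\ell+8$. The store has the following horizontal segments, called *rows*:

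- the *spine*, with $y=0$ and $0\le x\le16$;
- the row of variable $i$, with $y=4i$ and $12\le x\le12q+12$;
- the *service row*, with $y=4\ell+4$ and $12\le x\le12q+12$;
- for $0\le j\le q$, the *left cap* of $C_j$, with $y=h$ and $12j+4\le x\le12j+8$;
- for $0\le j\le q$, the *right cap* of $C_j$, with $y=h+1$ and $12j+9\le x\le12j+12$.

The three entries of $C_j$ get vertical *columns* at $x=12j+4$, $12j+8$ and $12j+12$. Each column rises from its *foot* to a cap of $C_j$ (Figure 1). The foot of a literal lies on the row of its variable. The feet of the three placeholders lie on the spine. The foot $g=(16,0)$ of $*$ is the *gate*.

```
          o o o J     right cap
J o o o J       o     left cap
o       o       o
o       o       o     three columns
```
*Figure 1. The top of a clause. Junctions are marked J.*

The integer points on the rows and columns are the *sites*. Let $N$ be their number. A site on both a row and a column is a *junction*. Two sites at distance 1 are related in one of three ways:

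- they are consecutive on a row or a column;
- they are a horizontal and a vertical neighbor of one junction;
- they are the facing ends of the two caps of a clause.

The *tile* of a site $v$ is $v+[-\frac12,1]^2$. It contains every robot centered at $v+(a,b)$ with *offsets* $a,b\in[0,\frac12]$. The store is the union of the tiles, except that certain $\frac12\times\frac12$ corners of tiles are obstacles, called *blocks*:

| Corner | Placed at | Forbidden offsets |
|---|---|---|
| lower left | feet of positive literals, of $\bot$ and of $*$ | $a<\frac12$ and $b<\frac12$ |
| lower right | feet of negative literals and of $\bot$ | $a>0$ and $b<\frac12$ |
| upper left | left end of every cap | $a<\frac12$ and $b>0$ |
| upper right | right end of every right cap | $a>0$ and $b>0$ |

The *lobby* consists of the sites of the spine other than $g$, of the two $\bot$ columns, and of the left cap of $C_0$. The remaining sites form the *machine* $M$. The only horizontally or vertically adjacent pair with one site in each part is $(15,0),g$.

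Robots reach the store along the negative $x$-axis. In the half-plane $x\le0$ the workspace may be extended arbitrarily. All robots start with center in $x<0$, and a robot is *stored* when its center has $x\ge0$.

The *core* of $v\in\mathbb Z^2$ is $v+(0,\frac12)^2$. It is disjoint from the tiles of all other sites, so a stored robot meets only cores of sites.

**Lemma 12.** *Let $V\subset\mathbb Z^2$ be finite. If $|V|$ disjoint robots meet only cores of points of $V$, then for every $v\in V$ one of them is centered in $v+[0,\frac12]^2$.*

*Proof.* Take $\theta\in(0,\frac12)^2$ such that no point of $\mathbb Z^2+\theta$ lies on a line supporting a side of a robot. Each robot contains exactly one point $v+\theta$. This defines a bijection from the robots to $V$, so the sum of the assigned points $v$ does not depend on $\theta$.

For each robot, each coordinate of its $v$ is a non-increasing function of the same coordinate of $\theta$. Hence all these functions are constant. So each robot contains the whole core of its point, which is the assertion. ∎

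In this situation consecutive robots of a row overlap in their vertical extent, so $a$ is non-decreasing from left to right. Likewise, $b$ is non-decreasing up each column.

**Lemma 13.** *If every site in the columns and caps of a clause has a robot with offsets in $[0,\frac12]^2$, then $b<\frac12$ at one of the three feet.*

*Proof.* Otherwise $b=\frac12$ at the top of all three columns. The block of the left cap forces $a=\frac12$ along that cap. The upper right block forces $a=0$ along the right cap, and the upper left block then forces $b=0$ at its left end. The facing robots are at $(12j+\frac{17}2,h+\frac12)$ and $(12j+9,h+1)$, so they overlap. ∎

**Lemma 14.** *If $N$ robots are stored at some time, then $o_S\equiv o_T$.*

*Proof.* Let $t_1$ be that time. By Lemma 12, every site then has a robot. Call a robot *inside* if it meets only cores of $M$. This is a closed condition. Let $[t_0,t_1]$ be the longest interval ending at $t_1$ during which the $|M|$ robots of the machine are all inside. Lemma 12 applies to them throughout this interval.

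No robot is inside initially. So at time $t_0$ some robot, with site $v\in M$, is a limit of free positions that are not inside. Nearby such positions meet the core of $v$ and the core of a lobby site. The points whose cores a robot meets form a $1\times1$, $1\times2$, $2\times1$ or $2\times2$ array, and the sites contain no $2\times2$ array. The two sites are therefore $g$ and $(15,0)$. It follows that $a=0$ at $g$ at time $t_0$. The block at $g$ then forces $b=\frac12$ there.

At a time $t\in[t_0,t_1]$, declare a variable true if $a=\frac12$ at the foot of one of its positive occurrences, including those in $C_0$ and $C_1$. If a literal has $b<\frac12$ at its foot, then it is true:

- for a positive literal, the block gives $a=\frac12$;
- for a negative literal, the block gives $a=0$, and all positive feet on that row lie further left.

By Lemma 13, the assignment satisfies $\Phi$ at all these times. The same lemma, applied to $C_1$, shows that $\sigma$ is true at $t_0$. At $t_1$ the two blocks at each foot of $\bot$ force $b=\frac12$, so $C_0$ shows that $\tau$ is true.

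By Lemma 11(a), each time determines an equivalence class of orientations. A variable that is false at time $t$ is false at all nearby times, so a completion at time $t$ is also a completion at nearby times. The class is therefore locally constant, and hence constant on $[t_0,t_1]$. It contains both $o_S$ and $o_T$. ∎

**Lemma 15.** *If $o_S\equiv o_T$, then $N$ robots can be stored one at a time. Each arrives along the negative $x$-axis and walks to a position with $x\ge\frac12$ while the others stand still. Between arrivals, the stored robots move only within $x\ge\frac12$.*

*Proof.* A *state* consists of a satisfying assignment and one *witness* column in each clause. A witness must belong to a true literal or to $*$. While the lobby is empty, $C_0$ needs no witness. A state determines offsets as follows.

- All robots of a row share their $a$. It is $\frac12$ on the spine and on rows of true variables. It is 0 on the service row and on rows of false variables.
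- A left cap has $a=0$ if the first column is the witness, and $a=\frac12$ otherwise. A right cap has $a=\frac12$ if the third column is the witness, and $a=0$ otherwise.
- All robots of a column share their $b$. It is 0 for a witness and $\frac12$ otherwise.
- A robot that is only in a row has $b=0$ in a cap and $b=\frac12$ elsewhere.
- A robot that is only in a column copies $a$ from the adjacent junction, or has $a=0$ if there is none.

These offsets avoid the blocks. Consecutive robots of a row or a column differ by 1 in one coordinate, and so do the diagonal pairs at a junction. The facing ends of two caps are kept apart by the witness. So the placement is free.

*Changing the state.* To change a witness, lower the new column. If it is the first or third column, slide its cap away from the other cap. Then undo these two operations for the old witness, in reverse order.

Before flipping a variable, move every witness away from it. In $C_1$ we can use $*$. A clause of $\Phi$ has only one sign and is satisfied both before and after the flip, so it has a true literal on another variable. All feet on the row now have $b=\frac12$, and the row slides together with the robots that copy its offset. The reasons given above for freeness remain valid during these motions.

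By Lemma 11(b), with the machine full and the lobby empty we can pass from a state $\alpha$ in which $\sigma$ is the witness of $C_1$ to a state $\beta$ in which $\tau$ is the witness of $C_0$. It remains to load the machine in state $\alpha$ and the lobby in state $\beta$. We describe the reverse motions, in which one robot leaves at a time.

*Emptying the machine in state $\alpha$.* The robot at $g$ has $b=\frac12$ and leaves along the spine. Then we empty, in this order:

1. the column of $*$, through the spine;
2. the service row, through the column of $*$;
3. the other columns, through the service row;
4. the variable rows, through the column of $*$;
5. the caps, through the first or third column of their clause.

In each case the robot nearest to the outlet goes first and follows the rows and columns already emptied.

Along a column, it passes each row at that row's offset $a$, and so fits between the robots of the row. It changes $a$ only at sites at distance at least 2 from all junctions, and there is such a site between any two junctions. Along the service row, it passes each column at that column's offset $b$, and changes $b$ at sites that are not junctions.

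Along the spine and the variable rows it uses $b=\frac12$, and along the caps it uses $b=0$. This avoids the blocks. The columns that meet these rows are empty by then or, on the spine, have $b=\frac12$. At site $(0,0)$ the robot drops to the $x$-axis and leaves.

*Emptying the lobby in state $\beta$.* By the same rules, remove the lobby robots of the spine from left to right, then the two $\bot$ columns, and then the cap. The machine stands still. ∎

### B. The comb gadget

The comb holds almost 2-separated robots, none of which can leave on the left until $N$ of them have left on the right.

Fix an odd $k\ge3$, and put
$$w=\frac1{k+1},\qquad \lambda=1-w,\qquad m=N(k+1).$$
The *track* is the segment from $(-2m,0)$ to $(Nk,0)$. Translate the store by $(Nk,0)$, so that "stored" now means $x\ge Nk$. The targets are $(-2j,0)$ for $1\le j\le m$. The starts are
$$p_j=\bigl(j\lambda,\,(-1)^j\lambda\bigr),\qquad 0\le j<m.$$
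The instance is $2\lambda$-separated.

The *type* of $j$ is $j\bmod(k+1)$. *Tooth $j$* is the rectangle between the track and the height of $p_j$, over the interval

- $[j\lambda,(j+2)\lambda]$ for type 0;
- $\{j\lambda\}$ for type 1;
- $[j\lambda,j\lambda+w]$ for all other types.

A tooth of type 0 merges with the next tooth of type 2 (Figure 2).

```
    0###########2##         0###########2##
    ###############         ###############
----c-----------------------c------------------------> store
          |           ###         |           ###
          1           3##         1           3##
```
*Figure 2. The free space of two stages for $k=3$. Digits mark the starts by type, and c marks the checkpoints.*

We add to the workspace all unit squares centered on the track or in a tooth. Apart from the merged pairs, teeth on the same side are at least $2\lambda-w>1$ apart. The last upper tooth is equally far from $x=Nk$. So on each side of the corridor, the recesses of the workspace have disjoint $x$-ranges, and a robot off the track lies over just one of them. Consequently the free space in $x<Nk$ is exactly the track and the teeth. The last lower recess ends at $x=Nk-\frac12+2w\le Nk$, so the lemmas on the store apply.

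For $0\le i<N$, *stage $i$* is the strip $ik\le x<(i+1)k$. It contains $k+1$ starts, one of each type. Its *checkpoint* is $c_i=(ik,0)$. A robot can pass between $x<ik$ and $x\ge ik$ only at $c_i$.

**Lemma 16.** *If some robot reaches $c_0$, then at some time $N$ robots are stored.*

*Proof.* Cut stage $i$ into $k$ half-open strips of width 1. For $2\le j\le k$, the tooth of type $j$ lies in the $j$th strip, and the free space of that strip lies on one side of the track. Since $\lambda<1$, the strip holds at most one robot. A robot at $c_i$ excludes all others from the first strip. So whenever $c_i$ is occupied, stage $i$ holds at most $k$ robots.

For $0\le i\le N$, let $\phi_i(t)$ be the number of robots with $x\ge ik$ at time $t$, minus the initial number. Stage $i$ holds $k+1+\phi_i-\phi_{i+1}$ robots. Therefore
$$\phi_{i+1}\ge\phi_i+1\quad\text{whenever $c_i$ is occupied.}$$

When $c_0$ is first occupied we have $\phi_0=0$, so $\phi_1\ge1$. Suppose that $\phi_i\ge i$ at some time, where $1\le i<N$. The set of such times is closed and does not contain the initial time. At the first of them $c_i$ is occupied, because $\phi_i$ is locally constant otherwise. So $\phi_{i+1}\ge i+1$ at that time. By induction, $\phi_N\ge N$ at some time. ∎

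**Lemma 17.** *If $o_S\equiv o_T$, then all robots can reach the targets.*

*Proof.* A robot at a start of type other than 1 can *shift* right by $w$ within its tooth. It hits no robot at another start. The last robot, when shifted, is at distance at least $\frac32-2w\ge1$ from the stored robots of Lemma 15. We use three operations.

- A *jump* moves a robot from $p_j$, of type 0, along the top of its tooth to a vacant $p_{j+2}$.
- A *step* moves a robot from $p_j$ to a vacant $p_{j+1}$. First the robot at $p_{j+2}$, if any, shifts. The moving robot shifts unless $j$ has type 1. It then goes to the track, continues to $x=(j+1)\lambda$, and enters the next tooth. Finally the robot of $p_{j+2}$ returns.
- A *feed* shifts the robot at $p_{m-1}$, brings it to the track, and stores it as in Lemma 15.

Since $\lambda+w=1$, the shifts put the moving robot at horizontal distance at least 1 from its neighbors. A step is thus legal provided that $p_{j-1}$ is vacant when $j$ has type 1, and $p_{j+2}$ is vacant when $j+2$ has type 1.

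We perform $N$ rounds. After round $r$, stage $N-r$ lacks only its robot of type 0, each stage to its right lacks only its robot of type 1, and the other stages are full.

Each round starts with a feed, which vacates the start of type $k$ in the last stage. Within a stage, steps carry such a vacancy from type $k$ to type 2. We then continue according to the condition of the stage before the round.

- If it lacked type 1, a jump carries the vacancy to type 0. A step carries it on to type $k$ of the stage on the left.
- If it lacked type 0, its robot of type 1 steps to type 2. A step from the stage on the left then fills type 0, and the vacancy is at type $k$ of that stage.
- If it was full, a jump carries the vacancy to type 0, and the round ends.

After round $N$, repeatedly take the leftmost robot remaining in the comb, say at $p_j$. Any robot at $p_{j+1}$ has type other than 1, so it can shift out of the way. The robot at $p_j$ goes to the track and on to the farthest vacant target. When the comb is empty, unload the store by reversing Lemma 15, and send its robots to the remaining targets. ∎

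### C. Motion planning with the gadgets

**Theorem 18.** *For every fixed $\rho<2$, unlabeled motion planning for unit squares amid polygonal obstacles is PSPACE-complete on $\rho$-separated instances.*

*Proof.* Membership follows from (F1). Choose an odd $k\ge3$ with $2\lambda\ge\rho$, and build the comb and the store. This takes polynomial time.

If $o_S\equiv o_T$, the instance is solvable by Lemma 17. Conversely, in any solution some robot passes $c_0$, and Lemmas 16 and 14 give $o_S\equiv o_T$. Theorem 10 completes the proof. ∎

With labels the comb is not needed. It is enough to ask the last two robots of a queue to change order.

**Theorem 19.** *For every fixed $\rho$, labeled motion planning for unit squares amid polygonal obstacles is PSPACE-complete on $\rho$-separated instances.*

*Proof.* Keep the store in its original position. Attach corridors of width 1 along a sufficiently long part of the negative $x$-axis and along the *siding* from $J=(-1,0)$ to $(-1,-1)$. The free space in $x<0$ consists of these two segments. Let $L$ be its part strictly to the left of $J$.

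Place robots $1,\dots,N+1$ on $L$ from right to left. Place their targets further left, in the same order except that those of $N$ and $N+1$ are exchanged. Keep all these positions at least $\max(\rho,1)$ apart. Write $Z$ for robot $N+1$.

Suppose $o_S\equiv o_T$. Store robots $1,\dots,N$ by Lemma 15, and park $Z$ at the end of the siding. Robot $N$ retraces its path and goes to its target. Then $Z$ goes to its target. The others follow, by reversing the loading.

Conversely, consider a solution. At some time another robot is at $J$ while $Z\notin L$, since otherwise $Z$ would be leftmost whenever it is on $L$. Let $t_1$ be the first such time, and let $t_0$ be the last earlier time at which $Z$ is at $J$.

At time $t_0$ the segment $L$ is empty. During $[t_0,t_1)$ no other robot visits $J$, so each one stays in the siding or stays to the right of $J$. The siding without $J$ holds at most one robot. There are two cases.

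- If $Z$ enters the siding, no other robot is there. At time $t_0$ all $N$ others are to the right of $J$ and at distance at least 1 from it, so they are stored.
- If $Z$ moves right, it reaches the origin by time $t_1$. When it first does so, no other robot is on $L$ or strictly between $J$ and the origin. If this moment precedes $t_1$, no robot is at $J$ either. If it equals $t_1$, then by continuity a robot at $J$ has come from the siding, since it cannot have passed $Z$ on the track. Either way, at most one of the $N+1$ robots is not stored.

In both cases Lemma 14 gives $o_S\equiv o_T$. Membership in PSPACE follows from (F1). ∎

## VI. Concluding remarks

Constant separation makes unlabeled planning tractable for convex translating robots in every planar polygonal workspace. For unit squares the threshold is exactly 2, and with labels no constant separation suffices, unless P = PSPACE.

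The balance criterion is special to the plane. In three dimensions, the union of the tunnels $[0,D]\times[0,1]^2$ and $[0,D]\times[\frac12,\frac32]^2$ gives a unit cube two disjoint free segments. Cubes on different segments cannot pass each other, however far apart they start.

We have not tried to optimize the constants 6 and 18. The exact threshold for discs amid polygonal obstacles remains open.
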